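\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tth}{\tilde{\theta}}

\title{A Short Proof of the Spline Action Bound\\ for Parametric Density Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bound behind Parametric Density Path Optimization, a method of Gutierrez Hernandez, Chen and Zhou. Their theorem states that replacing a $C^l$ parameter path by its cubic Hermite spline of mesh size $h$ changes the action by $O(h^{\kappa-1})$, where $\kappa=\min(l,4)$. Our proof integrates by parts once along each particle trajectory. After this step, the kinetic and potential errors are both controlled by the distance between particles, and no velocities have to be compared. Under the same hypotheses, the argument gives the better rate $O(h^{\kappa})$ for $l\ge2$. Explicit examples show that this rate is optimal.
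\end{abstract}

\section{Introduction}

Dynamic optimal transport joins two probability densities by the path of least kinetic energy \cite{BB,Villani}. Adding a potential that accounts for obstacles or interactions leads to the action
\[
\int_0^1\Big(\mathbb{E}\|x'(t)\|^2+F(\rho_t)\Big)\,dt,
\]
where $x(t)$ is the position of a random particle and $\rho_t$ is its law. A numerical method searches only a finite-dimensional family of paths, so one needs to know how much the action changes when a path is replaced by a member of that family.

Splines are a common choice of family. They describe Gaussian path statistics in \cite{GSBM} and particle trajectories in \cite{NLOT,NWS}. Parametric Density Path Optimization (PDPO) \cite{PDPO} places the spline in the parameter space of a pushforward map. Its main theoretical result \cite[Theorem~2, stated in full as Theorem~4]{PDPO} bounds the resulting action error by $O(h^{\kappa-1})$. The proof given there, the only one we know of, compares the two particle velocities at each instant. It splits their difference into a Jacobian error and a parameter-velocity error, and carries both through a chain of estimates.

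We avoid that comparison. The argument has three steps. \textbf{Step 1:} The two parameter paths are $O(h^\kappa)$ apart, and hence so are the particles they drive. \textbf{Step 2:} These particles couple the two densities, which bounds the potential error. \textbf{Step 3:} One integration by parts bounds the kinetic error by the same distance, multiplied by the particle accelerations.

\textbf{Contributions.} (1) We prove the theorem of \cite{PDPO}, in its asymptotic and its quantitative form, by an argument that uses only calculus and the definition of the Wasserstein distance. The interpolation estimates are proved as well. (2) For $l\ge2$ the argument gains one order in $h$ with no further assumption. (3) We show that no further gain is possible.

\section{Background}

This section fixes the notation and describes the earlier arguments on which we draw.

\subsection{Couplings and the Wasserstein distance}

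We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|\cdot\|_\infty$ for the supremum over $[0,1]$. For probability measures $\mu,\nu$ on $\R^d$,
\begin{equation}\label{eq:w2}
W_2^2(\mu,\nu)=\inf\big\{\mathbb{E}\|X-Y\|^2:\ X\sim\mu,\ Y\sim\nu\big\}.
\end{equation}

\subsection{Parametric pushforwards and their action}

The following setting is that of \cite{PDPO}.

\begin{definition}
Fix a \textbf{reference density} $\lambda$ on $\R^d$ and a \textbf{parametric map} $T:\R^d\times\R^D\to\R^d$, measurable in its first variable. For $\vartheta\in\R^D$, let $\rho_\vartheta$ be the law of $T(z,\vartheta)$ when $z\sim\lambda$. Given a real-valued functional $F$ on these laws, the \textbf{action} of a path $\theta\in C^1([0,1],\R^D)$ is
\[
\A[\theta]=\mathbb{E}_{z\sim\lambda}\int_0^1\Big\|\frac{d}{dt}T(z,\theta(t))\Big\|^2dt+\int_0^1F(\rho_{\theta(t)})\,dt .
\]
Let $h=1/(K+1)$ and $t_i=ih$ for $0\le i\le K+1$. The \textbf{cubic Hermite spline} of $\theta$ is the $C^1$ path $\tth$ that is a polynomial of degree at most three on each cell $[t_i,t_{i+1}]$ and satisfies $\tth(t_i)=\theta(t_i)$ and $\tth'(t_i)=\theta'(t_i)$ for all $i$.
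\end{definition}

\subsection{Interpolation errors in action functionals}

The closest earlier work outside \cite{PDPO} concerns variational integrators. Hall and Leok \cite[Theorem~3.3]{HL} bound an action error through the Lipschitz continuity of the Lagrangian in position and velocity, which is also the mechanism of \cite{PDPO}. Ober-Bl\"obaum and Vermeeren \cite[Theorem~4 and Section~6.2]{OV} obtain higher orders by expanding a smooth Lagrangian and integrating the linear term by parts. Their remainder is controlled by the velocity error. A similar gain for the arc length of interpolating curves is due to Floater and Rasmussen \cite{FR}.

Integrating an interpolation error by parts is therefore an established device. Our observation is that it should be applied here in sample space, where the kinetic energy is exactly quadratic. There is then no expansion and no remainder, and Lipschitz hypotheses are enough. The Hermite estimates that we use are classical (see \cite{BP}), and we prove them by the polynomial-subtraction argument associated with Bramble and Hilbert \cite{BH}.

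\section{Action Error Bounds via Integration by Parts}

\subsection{Reduction of the kinetic error to a position error}

Consider first a single particle. Let $x,y:[0,1]\to\R^d$ be two trajectories with the same endpoints and with Lipschitz velocities. Then $x'+y'$ is absolutely continuous and $x-y$ vanishes at $0$ and $1$, so
\begin{equation}\label{eq:key}
\int_0^1\big(\|x'\|^2-\|y'\|^2\big)\,dt
=\int_0^1\langle x'-y',\,x'+y'\rangle\,dt
=-\int_0^1\langle x-y,\,x''+y''\rangle\,dt .
\end{equation}
Thus, as long as the accelerations are bounded, the kinetic energy is Lipschitz in the \emph{position} of the trajectory, just like a potential. Applying this to $x=T(z,\theta)$ and $y=T(z,\tth)$ gives the following result. Appendix~\ref{app:proof} contains the hypotheses, the constants and the complete proof.

\begin{theorem}\label{thm:main}
Under the hypotheses of \cite{PDPO}, let $\theta\in C^l$ with $l\ge1$, and put $\kappa=\min(l,4)$. Then $|\A[\theta]-\A[\tth]|=O(h^{\kappa-1})$. If $l\ge2$, the error is in fact $O(h^{\kappa})$.
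\end{theorem}

\subsection{Comparison with the original argument}

The kinetic estimate in \cite{PDPO} begins by moving the absolute value inside the time integral. From then on it needs convergence rates for three differences:
\[
\theta-\tth,\qquad \theta'-\tth',\qquad \partial_\theta T(z,\theta)-\partial_\theta T(z,\tth).
\]
The second of these costs a power of $h$. With \eqref{eq:key}, Theorem~\ref{thm:main} needs a rate only for the first, which the potential term requires in any case. The derivatives of the spline only have to stay bounded. One further line recovers the precise form of the constant in \cite[Theorem~4]{PDPO}, and that line is the only place where we use a derivative of $\theta-\tth$.

\section{Examples}

Two examples show that the rates in Theorem~\ref{thm:main} are optimal. They play no part in its proof. In both we take $d=D=1$, $T(z,\vartheta)=z+\vartheta$ and $F=0$, so that $\A[\theta]=\int_0^1(\theta')^2dt$. We write $e=\theta-\tth$.

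\textbf{A fixed smooth path.} For $\theta(t)=t^4$ we have $e(t)=(t-t_i)^2(t-t_{i+1})^2$ on each cell. This function is nonnegative, is symmetric about $t=1/2$, and has integral $h^4/30$. Hence
\[
\A[\tth]-\A[\theta]=2\int_0^1\theta''e\,dt+\int_0^1(e')^2dt
\ \ge\ 12\int_0^1\big(t^2+(1-t)^2\big)e\,dt\ \ge\ \frac{h^4}{5}.
\]
So the order four cannot be exceeded, however smooth the path is.

\textbf{Paths with $k$ bounded derivatives.} For $k\in\{1,2,3,4\}$, let $\theta(t)=-t^2+h^k\sin^2(\pi t/h)$. Its derivatives up to order $k$ are bounded uniformly in $h$, and $\tth(t)=-t^2$. Hence
\[
\A[\theta]-\A[\tth]=4\int_0^1e\,dt+\int_0^1(e')^2dt=2h^k+\frac{\pi^2}{2}h^{2k-2}.
\]
The best rate that holds uniformly on bounded subsets of $C^k$ is therefore $O(h^k)$ for $k=2,3,4$, and $O(1)$ for $k=1$.

\section{Scope and limitations}

As in \cite{PDPO}, the functional $F$ is assumed to be Lipschitz for $W_2$, which in general excludes the entropy and the Fisher information. The theorem concerns interpolation with exact slopes and does not address quadrature, sampling or optimization errors. The equivalence of the static and dynamic problems \cite[Theorem~1]{PDPO} is a separate statement, which we neither use nor reprove.

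\section{Conclusions}

Among parameter paths with common endpoints and bounded first and second derivatives, the PDPO action is Lipschitz for the uniform distance. The spline error bound follows from this fact, and the action converges at the same rate as the spline itself.

\appendix

\section{Error bounds for the spline and its action}\label{app:proof}

Throughout, $\theta\in C^l([0,1],\R^D)$ with $l\ge1$, $\kappa=\min(l,4)$, and $B_k=\|\theta^{(k)}\|_\infty$. The derivative $\tth''$ is taken cell by cell. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

\begin{lemma}\label{lem:hermite}
For $1\le k\le\kappa$ and $j\in\{0,1,2\}$,
\[
\|\theta^{(j)}-\tth^{(j)}\|_\infty\lesssim B_kh^{k-j}\quad\text{if }j\le k,
\qquad\qquad
\|\tth^{(j)}\|_\infty\lesssim B_kh^{k-j}\quad\text{if }j\ge k.
\]
\end{lemma}

\begin{proof}
Let $p$ be the Taylor polynomial of $\theta$ of degree $k-1$ at $t_i$. For $s\in[0,1]$, put $r(s)=(\theta-p)(t_i+sh)$ and $\tilde r(s)=(\tth-p)(t_i+sh)$. Taylor's formula gives $r(0)=0$ and $\|r^{(j)}\|_\infty\le B_kh^k$ for $j\le k$. Since $\deg p\le3$, the function $\tilde r$ is the cubic with the same end values and slopes as $r$:
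\[
\tilde r(s)=s^2(3-2s)\,r(1)+s(1-s)^2\,r'(0)-s^2(1-s)\,r'(1).
\]
Thus $\|\tilde r^{(j)}\|_\infty\lesssim B_kh^k$ for $j\le2$. Passing from $s$ back to $t$ multiplies $j$-th derivatives by $h^{-j}$. The first bound now follows from $(\theta-\tth)(t_i+sh)=r(s)-\tilde r(s)$, and the second from $p^{(j)}=0$ for $j\ge k$.
\end{proof}

The next theorem is the full form of Theorem~\ref{thm:main}. Its hypotheses are the first three of \cite[Theorem~4]{PDPO}. The fourth hypothesis there, that $\theta'$ is bounded, holds automatically.

\begin{theorem}\label{thm:full}
Suppose that $T$ is differentiable in its parameter and that, for all $z\in\R^d$ and $\vartheta,\eta\in\R^D$:
\begin{enumerate}
\item $|F(\rho_\vartheta)-F(\rho_\eta)|\le M_F\,W_2(\rho_\vartheta,\rho_\eta)$;
\item $\|\partial_\theta T(z,\vartheta)\|\le M$;
\item $\|\partial_\theta T(z,\vartheta)-\partial_\theta T(z,\eta)\|\le L\|\vartheta-\eta\|$.
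\end{enumerate}
Then, for every $K$,
\begin{align}
|\A[\theta]-\A[\tth]|&\lesssim M\big(M_F+LB_1^2+MB_2\big)\,B_\kappa h^{\kappa} &&\text{if } l\ge2,\label{eq:sharp}\\
|\A[\theta]-\A[\tth]|&\lesssim M\big(M_Fh+LB_1^2h+MB_1\big)\,B_\kappa h^{\kappa-1} &&\text{if } l\ge1.\label{eq:orig}
\end{align}
\end{theorem}

\begin{proof}
Put $x(t)=T(z,\theta(t))$, $y(t)=T(z,\tth(t))$ and $\varepsilon=\|\theta-\tth\|_\infty$. Lemma~\ref{lem:hermite} gives $\varepsilon\lesssim B_\kappa h^\kappa$, and hypothesis~2 gives $\|x-y\|_\infty\le M\varepsilon$ for every $z$. When $z\sim\lambda$, the points $x(t)$ and $y(t)$ have laws $\rho_{\theta(t)}$ and $\rho_{\tth(t)}$. By \eqref{eq:w2} and hypothesis~1, the two potential terms differ by at most $M_FM\varepsilon$.

Let $l\ge2$. By hypotheses 2 and 3, the product $x'=\partial_\theta T(z,\theta)\,\theta'$ is Lipschitz in $t$ with constant $LB_1^2+MB_2$. The same holds for $y'$ up to an absolute factor, because $\tth'$ is continuous and $\|\tth^{(j)}\|_\infty\lesssim B_j$ for $j=1,2$ by Lemma~\ref{lem:hermite}. The trajectories $x$ and $y$ have the same endpoints, so \eqref{eq:key} applies. Averaging it over $z$ and adding the potential error, we obtain
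\begin{equation}\label{eq:lip}
|\A[\theta]-\A[\tth]|\lesssim\big(M_F+LB_1^2+MB_2\big)\,M\varepsilon .
\end{equation}
This proves \eqref{eq:sharp}. It also proves \eqref{eq:orig} for $l\ge2$, since Lemma~\ref{lem:hermite} with $k=1$ and $k=\kappa$ gives
\[
B_2\,\varepsilon\le\|\tth''\|_\infty\,\varepsilon+\|\theta''-\tth''\|_\infty\,\varepsilon
\lesssim (B_1h^{-1})(B_\kappa h^\kappa)+(B_\kappa h^{\kappa-2})(B_1h)=2B_1B_\kappa h^{\kappa-1}.
\]

If $l=1$, both kinetic terms are $\lesssim M^2B_1^2$, because $\|\tth'\|_\infty\lesssim B_1$. Adding the potential error gives \eqref{eq:orig}.
\end{proof}

Inequality \eqref{eq:orig} is the estimate of \cite[Theorem~4]{PDPO}. In our notation, the argument given there bounds the error by $C_{\A}B_\kappa h^{\kappa-1}$ with
\[
C_{\A}=c\,M_FMh+M(B_1+\tilde B)\big(c'M+c\,L\tilde Bh\big),
\]
where $c,c'$ are unspecified interpolation constants and $\tilde B$ is a bound for $\|\tth'\|_\infty$. (The printed formula has a maximum in place of the sum and omits the factor $M$ from the first term.) The slopes of $\theta$ and $\tth$ agree at the knots, so any $\tilde B$ valid for all $K$ is at least $B_1$. The constant in \eqref{eq:orig} is therefore at most an absolute multiple of $C_{\A}$.

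The authors of \cite{PDPO} leave open whether the global Lipschitz condition on $T$ can be made local. The proof above uses hypotheses 1--3 only on a convex set containing both paths. By Lemma~\ref{lem:hermite}, a ball about $\theta(0)$ whose radius is an absolute multiple of $B_1$ serves for all $K$. On that ball, the constants may also be functions $M(z)$ and $L(z)$ in $L^2(\lambda)$. Applying the Cauchy--Schwarz inequality when averaging over $z$ then gives \eqref{eq:sharp} and \eqref{eq:orig} with $M$ and $L$ replaced by their $L^2(\lambda)$ norms.

\end{document}
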